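# Depth is necessary for neural decoding: gap theorems for lattices and linear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds, for arbitrary real weights, on the depth of ReLU networks that decode lattices and codes. We give an explicit lattice in $\mathbb R^n$, with a nearly orthonormal Voronoi-reduced basis, whose decision boundary is computed exactly by a network of polynomial size. Any such network needs depth $\Omega(n/\log n)$. At every fixed depth of at least four hidden layers, the best decision error of width $w$ on the fundamental parallelotope is $2^{-\Theta(\log^2w)}$, from quadratic up to exponential widths. We then show that depth is also necessary for standard codes. For almost every binary linear code, a maximum-likelihood decoder of polynomial size needs depth $n^{1/2-o(1)}$. For Reed–Muller codes of constant rate it needs depth $n^{\Omega(1)}$.

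## 1. Introduction and Main Results

This paper builds on Corlay, Boutros, Ciblat and Brunel [1, 2], and can be read without them. They describe lattice decoding by a continuous piecewise linear (CPWL) function on the fundamental parallelotope, the decision boundary function. Their work leaves two questions open.

The first concerns expressivity. Is there a decoding function that separates deep from shallow networks on a domain of fixed size? The separation in [1] needs exponentially many periods of the lattice $A_n$. The authors suggest that the boundaries of $D_n$ and $E_n$ might give gap theorems without this periodic extension.

The second concerns channel coding. Generic networks trained as decoders appear to need a size that grows exponentially with the code [3]. Is this caused by the training, or do small decoders of that depth not exist? The lower bound of [2] covers one hidden layer.

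We answer the first question positively, although not with root lattices. We answer the second one for exact maximum-likelihood decoding. Appendix A discusses related work and the origin of the techniques.

### 1.1 Main Results

Below, $L$ is the number of hidden layers and $w$ is the width. Logarithms are in base 2.

1. For the bases of $A_n$ and $D_n$ studied in [1], four hidden layers of width $4n^2$ select the nearest corner's side of the boundary with arbitrarily small error (Proposition 3). These decisions therefore give no superpolynomial approximation gap.

2. We construct a lattice $\Lambda_n$ that does give one, inside a single parallelotope (Theorem 4). Its boundary function is computed exactly with $\mathcal O(n^6)$ neurons. Every network with $L\log(w+1)\le (n-3)/2$ has error at least $2^{-6(L\log(w+1)+3)^2}$.

3. The quadratic exponent is optimal at every fixed depth $L\ge4$. In particular, at polynomial width $w\ge 4n^2$ the best decision error is $n^{-\Theta(\log n)}$, whereas a deep network makes no error.

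4. For all but a $2^{-\Omega(\sqrt n)}$ fraction of the generator matrices of a given rate, deciding any one bit of the maximum-likelihood codeword requires $L\log(w+1)\ge\sqrt n/\log^2n$ (Theorem 8). For Reed–Muller codes of constant rate it requires $L\log(w+1)\ge n^{1/10}$ (Theorem 9). The same bounds hold for their Construction A lattices.

5. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, these codes have no exact decoder of polynomial size and precision at any depth (Corollary 10).

These results concern exact or very accurate agreement with the optimal decision. We do not obtain a gap with constant error. We also do not rule out small shallow decoders whose error rate over a noisy channel is close to optimal.

## 2. Lattices, Networks, and the decision boundary function

### 2.1 Lattices and the boundary function

Let $\mathcal B=\{b_i\}_{i=1}^n$ be a lattice basis with Gram matrix $\Gamma$. We write the points of the closed fundamental parallelotope $\mathcal P(\mathcal B)$ as
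$$y=\tfrac12\sum_i(1+v_i)b_i,\qquad v\in[-1,1]^n .$$
Its corners correspond to the sign vectors $s\in\{\pm1\}^n$. As in [1], the basis is *Voronoi-reduced* (VR) if the closest lattice points to every $y\in\mathcal P(\mathcal B)$ are corners.

Put $h=\Gamma v$, and let $J_{ij}=-\Gamma_{ij}$ for $i\neq j$ and $J_{ii}=0$. The squared distance from $y$ to the corner $s$ is $\frac14(v-s)^T\Gamma(v-s)$. Hence the nearest corners are the maximizers of
$$E(s)=h\cdot s+\sum_{i<j}J_{ij}s_is_j. \tag{1}$$
We call $h_i+\sum_jJ_{ij}s_j$ the *local field* at $i$. At a maximizer, $s_i$ has the sign of its local field whenever this field is nonzero.

Orient the basis so that $b_2,\dots,b_n$ are orthogonal to $e_1$ and $\beta=b_1\cdot e_1>0$. Write $y=(y_1,\tilde y)$. Then $h_2,\dots,h_n$ depend only on $\tilde y$, and $h_1-2\beta y_1$ is affine in $\tilde y$. Let $V_\pm$ be the maximum of $E$ subject to $s_1=\pm1$. It follows that
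$$V_+-V_-=4\beta\,\big(y_1-f(\tilde y)\big) \tag{2}$$
for a CPWL function $f$, the *decision boundary function*. Its domain $\mathcal D(\mathcal B)$ is the projection of $\mathcal P(\mathcal B)$ along $e_1$.

For $g:\mathbb R^n\to\mathbb R$, the *decision error* $\operatorname{err}(g)$ is the probability that exactly one of $g(y)>0$ and $y_1>f(\tilde y)$ holds, for $y$ uniform on $\mathcal P(\mathcal B)$.

### 2.2 Networks

Let $[t]_+=\max(0,t)$. A network has $L\ge1$ hidden layers of at most $w$ neurons each. A neuron applies $[\cdot]_+$ to an affine function of the input and of all earlier layers. The output is affine in the input and the neurons. Weights are arbitrary real numbers.

The first lemma is the piece-counting argument of Telgarsky [4].

**Lemma 1.** *Let $g$ be computed by a network with parameters $L$ and $w$. Along any sequence of points taken in order on a line, the truth value of "$g>0$" changes at most $(w+1)^L$ times.*

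*Proof.* On an interval of the line where all earlier layers are affine, each neuron of the next layer has at most one breakpoint. So the line is covered by at most $(w+1)^L$ consecutive closed intervals on which $g$ is affine. The truth value changes at most once in each. ∎

**Lemma 2.** *Let $A_1,\dots,A_N,B_1,\dots,B_N$ be real numbers and let $\delta>0$. The quantity*
$$\sum_a\Big[\delta-\sum_b[B_b-A_a+\delta]_+\Big]_+$$
*is positive if $\max A\ge\max B+\delta$, and zero if $\max A\le\max B$. It takes two hidden layers of width at most $N^2$.*

*Proof.* In the first case, the inner sum vanishes for the largest $A_a$. In the second case, every inner sum is at least $\delta$. ∎

## 3. (In)approximability results in the fundamental parallelotope

### 3.1 Root lattices

The Gram matrices used in [1] for $A_n$, and for both bases of $D_n$, are invariant under permutations of the indices $3,\dots,n$. This symmetry makes folding possible. It also rules out a gap.

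**Proposition 3.** *Suppose that $\Gamma$ is invariant under permutations of $3,\dots,n$. For every $\varepsilon>0$, some network $g$ with four hidden layers and width at most $4n^2$ has $\operatorname{err}(g)\le\varepsilon$.*

**Sketch of proof.** Each of $V_\pm$ is the maximum of $\mathcal O(n)$ affine functions of the sorted values $h_i$. Away from ties, these functions are computed by two layers. The formal proof is in Appendix B.1. ∎

### 3.2 A lattice that needs depth

Let $n=2k+1$. Besides the index $1$, we use two indices $p_j=2j$ and $q_j=2j+1$ at each *level* $j=1,\dots,k$. Put
$$\theta_j=16^{-j},\qquad\gamma_j=\tfrac18\,\theta_j4^{-j}=2^{-6j-3}.$$
Let $J$ be the symmetric matrix whose nonzero entries are
$$J_{p_jq_i}=J_{q_jp_i}=\theta_j4^{-i}\quad(i<j),\qquad J_{1p_j}=J_{1q_j}=\gamma_j. \tag{3}$$
The lattice $\Lambda_n$ has Gram matrix $\Gamma=I-J$.

Let $\rho_i$ be the $i$-th row sum of $J$. For an index $i$ at level $j$,
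$$\rho_i\le\theta_j\big(\tfrac13+\tfrac1{60}+\tfrac1{32}\big)\le\tfrac12\theta_j .$$
Also $\rho_1\le 1/252$. Therefore
$$\max_i\rho_i\le\tfrac1{32},\qquad\sum_i\rho_i<\tfrac1{14}. \tag{4}$$
All eigenvalues of $\Gamma$ thus lie within $1/32$ of $1$, and $\mathcal P(\mathcal B)$ is a slightly sheared unit cube.

**Theorem 4.** *The basis of $\Lambda_n$ is Voronoi-reduced, and its boundary function $f$ has the following properties.*

1. *It is computed exactly by a network with $\mathcal O(n^6)$ neurons.*
2. *Suppose that $L\log(w+1)\le k-1$, and put $\varepsilon=2^{-6(L\log(w+1)+3)^2}$. Every network $g:\mathbb R^n\to\mathbb R$ with these parameters has $\operatorname{err}(g)\ge\varepsilon$. Every network $\tilde g:\mathbb R^{n-1}\to\mathbb R$ with these parameters has*
$$\int_{\mathcal D(\mathcal B)}|f-\tilde g|\ge\varepsilon .$$
3. *For every integer $m\ge1$, some network $g$ with four hidden layers and width at most $\max(4n^2,2^{10m})$ has $\operatorname{err}(g)\le2^{-2m^2}$.*

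**Sketch of proof.** 1. Since $J\ge0$, maximizing (1) is a minimum cut problem.

2. Move the fields at $p_j$ and $q_j$ along a line, as $\theta_jt$ and $-\theta_jt$. The couplings (3) subtract the digits of $t$ that the lower levels have already found, so level $j$ extracts the $j$-th digit. The signs at $p_j$ and $q_j$ are opposite, and their effects on $s_1$ cancel. At level $m$ we prevent this cancellation by giving $q_m$ a strong field. Then $s_1$ copies the $m$-th digit and takes $2^m$ alternating values. This behavior persists on a set of volume $2^{-\mathcal O(m^2)}$, and Lemma 1 applies.

3. A sign at level $j$ differs from $\operatorname{sign}(h_i)$ only on an event of probability $16^{-j}$. It therefore suffices to test the corrections whose levels sum to at most $m^2$. There are only $2^{\mathcal O(m)}$ of them.

The formal proof is in Appendix B.2. ∎

**Corollary 5.** *A network of polynomial size that computes $f$ has depth $\Omega(n/\log n)$. For fixed $L\ge4$, large $n$, and $4n^2\le w\le2^{(k-1)/L}-1$, the best decision error is $2^{-\Theta(\log^2w)}$, with constants depending only on $L$.*

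*Proof.* Apply part 2, and part 3 with $m=\lfloor(\log w)/10\rfloor$. ∎

## 4. Neural decoding of random codes and Reed–Muller codes

The lattice $\Lambda_n$ was designed to need depth. We now turn to codes that were not. We proceed in three steps.

1. We show that a code can contain a quadratic optimization problem.
2. We exhibit quadratic problems whose solution alternates exponentially often along a line.
3. We find these problems inside random codes and inside Reed–Muller codes.

### 4.1 Graphs inside a code

Let $C\subseteq\mathbb F_2^n$ be a linear code. We identify $c\in C$ with $x=((-1)^{c_i})_i$. A maximum-likelihood (ML) codeword for $y\in\mathbb R^n$ is one that maximizes $y\cdot x$. A network $g$ *decodes position $i$* if, whenever the ML codeword $x$ is unique,
$$g(y)>0\iff x_i=1 .$$

This is also a lattice problem. For $y\in(-1,1)^n$, the closest points to $(\mathbf 1-y)/2$ in the Construction A lattice $C+2\mathbb Z^n$ are the ML codewords, read as 0/1 vectors. ML decisions are invariant under positive scaling of $y$. Hence all bounds below also apply to finding one coordinate of the closest lattice point on the unit cube.

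Let $G$ be a graph on $\{1,\dots,\nu\}$. We say that $C$ *contains $G$ at position $i$* if there are a set $I$ of positions, and distinct positions $j_a$ and $j_{ab}$ outside $I$ for the vertices and edges of $G$, such that:

- $j_1=i$;
- the codewords with $x=1$ on $I$ correspond bijectively to the vectors $s\in\{\pm1\}^\nu$, through $s_a=x_{j_a}$;
- these codewords satisfy $x_{j_{ab}}=s_as_b$ for every edge $ab$.

A *circuit* has two-input AND gates and free negations. Its graph has one vertex per input and per gate. For each gate, the edges join the gate and its arguments pairwise. We may add isolated vertices. A circuit with $\kappa$ inputs and $N$ gates needs $\kappa+N$ vertices and at most $3N$ edges.

**Lemma 6.** *Suppose that $C$ contains at position $i$ either*

- *the complete graph on $\kappa$ vertices, or*
- *the graph of a circuit that squares a $\kappa$-bit integer, with the least significant input bit as vertex 1.*

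*Then every network that decodes position $i$ satisfies $(w+1)^L\ge2^\kappa-1$.*

**Sketch of proof.** Along a suitable line $t\mapsto y(t)$, ML decoding maximizes $2tX-X^2$ over the $\kappa$-bit integers $X$. Position $i$ records the parity of the maximizer. See Appendix B.3. ∎

### 4.2 Random codes

**Proposition 7.** *Let $C$ be generated by a uniformly random $r\times n$ binary matrix, and let $\nu=\lfloor\sqrt{\min(r,n-r)/53}\rfloor\ge1$. With probability at least $1-n2^{3-\nu}$, the code contains, at every position, every graph with $\nu$ vertices and at most $\nu$ edges.*

**Sketch of proof.** A set $I$ of $r-\nu$ positions produces a prescribed pattern on $2\nu$ other positions with probability about $2^{-2\nu^2}$. We exhibit $2^{5\nu^2}$ sets whose outcomes are essentially pairwise independent. See Appendix B.4. ∎

**Theorem 8.** *Fix $0<R<1$. Let $C$ be generated by a uniformly random $\lfloor Rn\rfloor\times n$ binary matrix. With probability $1-2^{-\Omega(\sqrt n)}$, every network that decodes some position of $C$ satisfies*
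$$L\log(w+1)\ge\frac{\sqrt n}{\log^2n}.$$

*Proof.* Two $\kappa$-bit integers can be multiplied by a circuit with $\mathcal O(\kappa\log\kappa\log\log\kappa)$ gates [5]. Take $\kappa=\lceil\sqrt n/\log^2n\rceil+1$. The graph of the squaring circuit then has $o(\sqrt n)$ vertices and edges. For large $n$, Proposition 7 and Lemma 6 give $(w+1)^L\ge2^\kappa-1\ge2^{\kappa-1}$. ∎

### 4.3 Reed–Muller codes

The code $\mathrm{RM}(r,\mu)$ consists of the evaluations on $\mathbb F_2^\mu$ of the polynomials of degree at most $r$. Its length is $n=2^\mu$.

**Theorem 9.** *Let $d=\min(r,\lfloor(\mu-r)/2\rfloor)$ and $\nu=\lfloor\frac12(9/5)^{d/2}\rfloor$. If $\nu\ge3$, then $\mathrm{RM}(r,\mu)$ contains the complete graph on $\nu$ vertices at every position.*

*Consequently, if the rate stays bounded away from 0 and 1 and $n$ is large, every network that decodes some position satisfies $L\log(w+1)\ge n^{1/10}$.*

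**Sketch of proof.** Choose monomials of degree $r$ so that none uses only variables of two others. Shortening leaves exactly their span. Suitable evaluation points then read one coefficient, or the sum of two. See Appendix B.5. ∎

### 4.4 Networks of arbitrary depth

**Corollary 10.** *Consider a family of codes of one of the following kinds:*

- *one code for each large length, satisfying the conclusion of Proposition 7 with $r=\lfloor Rn\rfloor$ (independent random codes do so almost surely);*
- *one Reed–Muller code for each large $\mu$, with rates bounded away from 0 and 1.*

*Suppose that some position of each code is decoded by a network of polynomial size, with rational weights of polynomial bit length. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

The proof is in Appendix B.6.

## References

[1] V. Corlay, J. J. Boutros, P. Ciblat, L. Brunel. A lattice-based approach to the expressivity of deep ReLU neural networks. arXiv:1902.11294, 2019.

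[2] V. Corlay, J. J. Boutros, P. Ciblat, L. Brunel. On the CVP for the root lattices via folding with deep ReLU neural networks. ISIT, 2019.

[3] T. Gruber, S. Cammerer, J. Hoydis, S. ten Brink. On deep learning-based channel decoding. CISS, 2017.

[4] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[5] A. Schönhage, V. Strassen. Schnelle Multiplikation großer Zahlen. Computing 7, 1971.

[6] C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. IPCO, 2023.

[7] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[8] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.

[9] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[10] N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

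[11] F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[12] G. Vardi, O. Shamir. Neural networks with small weights and depth-separation barriers. NeurIPS, 2020.

[13] P. Carstensen. Complexity of some parametric integer and network programming problems. Mathematical Programming 26, 1983.

[14] K. Mulmuley. Lower bounds in a parallel model without bit operations. SIAM J. Comput. 28, 1999.

[15] R. McKilliam, A. Grant, I. V. L. Clarkson. Finding a closest point in a lattice of Voronoi's first kind. SIAM J. Discrete Math. 28, 2014.

[16] K. Duffy, W. An, M. Médard. Ordered reliability bits guessing random additive noise decoding. IEEE Trans. Signal Processing 70, 2022.

[17] A. Dutta, I. Safran, P. Valiant. The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219, 2026.

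[18] U. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, G. M. Ziegler. Extremal properties of 0/1-polytopes. Discrete Comput. Geom. 17, 1997.

[19] P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. CCC, 2021.

[20] M. Cautrès, N. Claudet, M. Mhalla, S. Perdrix, V. Savin, S. Thomassé. Vertex-minor universal graphs for generating entangled quantum subsystems. ICALP, 2024.

[21] J. Bruck, M. Naor. The hardness of decoding linear codes with preprocessing. IEEE Trans. Inform. Theory 36, 1990.

[22] D. Micciancio. The hardness of the closest vector problem with preprocessing. IEEE Trans. Inform. Theory 47, 2001.

## Appendix A. Related results on depth and on decoding

**Depth separation.** Eldan and Shamir [7] separate one hidden layer from two. Telgarsky [4] and Yarotsky [8] separate fixed depth from growing depth, for triangle waves and for smooth functions. Safran [9] separates all adjacent depths with a distribution of exponential radius. Krishnan and Mossel [10] prove an exact trade-off on Boolean inputs. These targets are not decoding functions, and several of the gaps are quantitatively larger than that of Theorem 4. Part 3 of the theorem shows that the smaller gap is the true behavior of $\Lambda_n$. To our knowledge, Theorems 4, 8 and 9 are the first unconditional superpolynomial bounds for ReLU decoders that hold at every fixed depth.

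Two hidden layers represent every CPWL function when the width is unrestricted [11], so a statement about depth must also restrict the size. Separations between larger fixed depths, with constant error under regular distributions, face barriers from threshold circuit complexity [12].

**Parametric optimization.** Carstensen [13] showed that a minimum cut can change exponentially often along a line of capacities. Mulmuley [14] turned such counts into lower bounds on parallel time. The matrix (3) is a construction of this kind. What Theorem 4 adds is its realization in a fixed, well-conditioned parallelotope, the alternation of a single bit at every scale, and matching bounds on the error.

The lattice $\Lambda_n$ is of Voronoi's first kind, a class decoded through minimum cuts in [15]. The list of corrections in part 3 is ordered in the same way as the error patterns of [16]. Proposition 3 uses the familiar computation of ranks away from ties; see [17] for much more economical networks of this type.

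**Codes.** The parabola in Lemma 6 is the standard way to obtain large planar projections of 0/1-polytopes [18, 19]. Proposition 7 is a statement about minors of a random binary matroid. It is a close relative of the vertex-minor universality results for random graphs, such as [20], and we claim no novelty for the phenomenon. Hardness of decoding with preprocessing is known for specially constructed codes and lattices [21, 22]. Corollary 10 gives it, for real-valued channel outputs, for almost all codes and for Reed–Muller codes.

We do not know whether the conclusion of Theorem 8, with some positive power of $n$, holds for every asymptotically good code.

## Appendix B. Deferred proofs

### B.1 Proof of Proposition 3

Fix $s_1$, $s_2$, and the number $j$ of positive signs among $s_3,\dots,s_n$. By symmetry, the quadratic part of (1) is then constant. The maximum of $\sum_{i\ge3}h_is_i$ is $2T_j-\sum_{i\ge3}h_i$, where $T_j$ is the sum of the $j$ largest of $h_3,\dots,h_n$. So each of $V_\pm$ is the maximum of $2(n-1)$ affine functions of $h$ and the $T_j$.

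Suppose that $h_3,\dots,h_n$ are at mutual distance at least $\delta$. The first layer computes
$$r_i=\sum_{l\ge3}\Big(\big[(h_l-h_i)/\delta\big]_+-\big[(h_l-h_i)/\delta-1\big]_+\Big),$$
which is the number of these values that exceed $h_i$.

Let $B$ bound all $|h_i|$ on $\mathcal P(\mathcal B)$, and put $a_{ij}=B(2j-2r_i-1)$. Then $a_{ij}\ge B$ if $r_i<j$, and $a_{ij}\le-B$ otherwise. The second layer therefore computes
$$T_j=\sum_{i\ge3}\big([a_{ij}+h_i]_+-[a_{ij}]_+\big).$$

Lemma 2 compares $V_+$ and $V_-$ with two more layers. All widths are at most $4n^2$. The decision is correct unless two of $h_3,\dots,h_n$ are within $\delta$ of each other, or $|V_+-V_-|<\delta$. By (2), the probability of this event tends to zero with $\delta$. ∎

### B.2 Proof of Theorem 4

**The basis is VR.** Let $u\in[0,1]^n$ be the coordinates of $y$ in the basis, and let $z\in\mathbb Z^n\setminus\{0,1\}^n$. Choose $i$ that maximizes $M=|z_i-u_i|$. Then $M\ge1$. Move $z_i$ by one unit towards $u_i$. The squared distance $(z-u)^T\Gamma(z-u)$ changes by at most
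$$1-2M(1-\rho_i)<0 .$$
So $z$ is not a closest lattice point.

#### B.2.1 Proof of 1

We use the following theorem of Hertrich and Sering [6]. For every directed graph with $N$ nodes, $M$ arcs, a source and a sink, there is a ReLU network of size $\mathcal O(M^2N^2)$ that maps the arc capacities to a maximum flow.

Fix $s_1=\epsilon\in\{\pm1\}$ and put $\eta_i=h_i+\epsilon J_{1i}$ for $i\ge2$. Form a graph on a source, a sink, and the indices $2,\dots,n$, with the following arcs:

- from the source to $i$, with capacity $[\eta_i]_+$;
- from $i$ to the sink, with capacity $[-\eta_i]_+$;
- between $i$ and $j$ in both directions, with capacity $J_{ij}$.

Let $\operatorname{cut}(s)$ be the capacity of the cut that has $\{i\ge2:s_i=1\}$ on the source side. Then
$$E(s)=\epsilon h_1+\sum_{i\ge2}|\eta_i|+\sum_{2\le i<j}J_{ij}-2\operatorname{cut}(s).$$
By the max-flow min-cut theorem, $V_\epsilon$ is computed with $\mathcal O(n^6)$ neurons. Equation (2) at $y_1=0$ gives $f$. ∎

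#### B.2.2 Proof of 2

Put $m=\lceil L\log(w+1)\rceil+1$. Then $m\le k$ and $2^m-1>(w+1)^L$.

**Step 1: a family of lines.** Let
$$A=\{1,p_m\}\cup\{p_j,q_j:j<m\},$$
and let $F$ be the set of the remaining indices. Let $\Xi$ be the set of $\xi\in\mathbb R^n$ such that:

- $\rho_i<|\xi_i|\le1-\rho_i$ for $i\in F$;
- $|\xi_i|<\gamma_j$ for $i\in A$ at level $j$;
- $|\xi_1|<\gamma_m$.

By (4),
$$2^{-n}\operatorname{Vol}(\Xi)=\prod_{j\le m}\gamma_j^2\prod_{i\in F}(1-2\rho_i)\ge\tfrac67\,2^{-6m^2-12m}\ge2^{-6(m+1)^2}\ge\varepsilon. \tag{5}$$

Put $d_1=0$, $d_{p_j}=\theta_j$ and $d_{q_j}=-\theta_j$. For $\xi\in\Xi$ and $|t|\le1/3$, define $h=h(t,\xi)$ by
$$h_i=\xi_i\quad(i\in F),\qquad h_i=\xi_i+td_i-\sum_{l\in F}J_{il}\operatorname{sign}(\xi_l)\quad(i\in A).$$
For fixed $\xi$, this map is affine in $t$. For fixed $t$, it is injective in $\xi$ and is a piecewise translation, so it preserves volume.

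These points belong to the parallelotope. Indeed, for $i\in A$ we have $|h_i|\le\frac1{512}+\frac1{48}+\frac1{32}$, so $|h_i|\le1-\rho_i$ for every $i$. Since $v=h+Jv$, an index with $|v_i|=\|v\|_\infty$ satisfies
$$\|v\|_\infty\le1-\rho_i+\rho_i\|v\|_\infty .$$
Hence $\|v\|_\infty\le1$.

**Step 2: the closest corner.** For $\sigma\in\{\pm1\}^m$, put $t_\sigma=\sum_{j\le m}\sigma_j4^{-j}$. Let $s$ be any maximizer of (1) at $h(t_\sigma,\xi)$.

For $i\in F$ we have $|h_i|>\rho_i$, so $s_i=\operatorname{sign}(\xi_i)$. The local field at $i\in A$ is therefore
$$\xi_i+t_\sigma d_i+\sum_{l\in A}J_{il}s_l .$$

We show by induction on $j$ that $s_{p_j}=\sigma_j$ for $j\le m$, and that $s_{q_j}=-\sigma_j$ for $j<m$. Assume this for the levels below $j$. The local field at $p_j$ equals
$$\theta_j\Big(t_\sigma-\sum_{i<j}\sigma_i4^{-i}\Big)+\Delta=\theta_j\sum_{l=j}^m\sigma_l4^{-l}+\Delta .$$
Here $\Delta$ collects $\xi_{p_j}$, the coupling to the index 1, and the couplings to higher levels. Thus
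$$|\Delta|\le2\gamma_j+4^{-j}\sum_{l>j}\theta_l\le\big(\tfrac14+\tfrac1{15}\big)\theta_j4^{-j}.$$
The main term has sign $\sigma_j$ and absolute value at least $\frac23\theta_j4^{-j}$. Hence $s_{p_j}=\sigma_j$. For $j<m$, the field at $q_j$ has the opposite main term and the same bound on the remainder. Hence $s_{q_j}=-\sigma_j$.

Finally, the local field at the index 1 is
$$\xi_1+\sum_{j<m}\gamma_j(\sigma_j-\sigma_j)+\gamma_m\sigma_m .$$
Since $|\xi_1|<\gamma_m$, we get $s_1=\sigma_m$. In particular, the closest corner is unique, and it determines $\sigma$.

**Step 3: counting errors.** The numbers $t_\sigma$ increase in the lexicographic order of $\sigma$, and $\sigma_m$ alternates in this order. For each $\xi$, the correct decision thus changes $2^m-1$ times along the collinear points $h(t_\sigma,\xi)$. By Lemma 1, $g$ is wrong at one of them at least.

Let $\Xi_\sigma$ be the set of $\xi$ for which $g$ is wrong at $h(t_\sigma,\xi)$. These sets cover $\Xi$. Their images $h(t_\sigma,\Xi_\sigma)$ are disjoint, because the closest corner determines $\sigma$. So the error set has volume at least $\operatorname{Vol}(\Xi)$ in the coordinates $h$.

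The parallelotope has volume $2^n\det\Gamma$ in the coordinates $h$, and volume $\sqrt{\det\Gamma}$ in the coordinates $y$. Hadamard's inequality gives $\det\Gamma\le1$. By (5), the error set has probability at least $\varepsilon$, and its Euclidean volume is also at least $\varepsilon$.

For the $L_1$ bound, take $g(y)=y_1-\tilde g(\tilde y)$. Its error set lies between the graphs of $f$ and $\tilde g$ over $\mathcal D(\mathcal B)$. Its volume is therefore at most $\int_{\mathcal D(\mathcal B)}|f-\tilde g|$. ∎

#### B.2.3 Proof of 3

Let $\ell(i)$ be the level of the index $i\ge2$, and put $\ell(U)=\sum_{i\in U}\ell(i)$. Let $\mathcal U$ be the family of sets $U\subseteq\{2,\dots,n\}$ with $\ell(U)\le m^2$. Then
$$|\mathcal U|\le e^m\sum_Ue^{-\ell(U)/m}\le e^m\prod_{j\ge1}(1+e^{-j/m})^2\le e^{3m}\le2^{5m}.$$

Put $W=\{i\ge2:|v_i|\le\theta_{\ell(i)}\}$. The $v_i$ are independent and uniform on $[-1,1]$, so
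$$\mathbb E\,4^{\ell(W)}\le\prod_{j\ge1}(1+4^{-j})^2\le e^{2/3}<2 .$$
Markov's inequality gives $\Pr[W\notin\mathcal U]\le\frac12 4^{-m^2}$.

Let $\hat s_i=\operatorname{sign}(h_i)$. If $i\ge2$ and $i\notin W$, then $|v_i|>2\rho_i$, and so $|h_i|>\rho_i$. Every maximizer of (1) with $s_1$ fixed then has $s_i=\hat s_i$.

For $\epsilon=\pm1$, let $E_{\epsilon,U}$ be the value of (1) at the vector with $s_1=\epsilon$, with $s_i=-\hat s_i$ on $U$, and with $s_i=\hat s_i$ elsewhere. If $W\in\mathcal U$, all subsets of $W$ are in $\mathcal U$, and therefore
$$V_\epsilon=\max_{U\in\mathcal U}E_{\epsilon,U}.$$

Each $E_{\epsilon,U}$ is a fixed linear combination of $h_1$, the $|h_i|$, the $\hat s_i$, and the products $\hat s_i\hat s_j$. When all $|h_i|\ge\delta$, the first layer computes $|h_i|$ and
$$\hat s_i=[h_i/\delta+1]_+-[h_i/\delta-1]_+-1 .$$
The second layer computes
$$\hat s_i\hat s_j=2[\hat s_i+\hat s_j]_+-\hat s_i-\hat s_j-1 .$$
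Lemma 2 adds two layers of width at most $2^{10m}$.

The decision is correct unless $W\notin\mathcal U$, or some $|h_i|<\delta$, or $|V_+-V_-|<\delta$. For small $\delta$, the last two events have total probability at most $\frac124^{-m^2}$. ∎

### B.3 Proof of Lemma 6

**Quadratic problems as channel outputs.** Suppose that $C$ contains $G$. Let
$$Q(s)=\sum_a\alpha_as_a+\sum_{ab\in G}\alpha_{ab}s_as_b,\qquad\|\alpha\|_1<1 .$$
Define $y$ to be $1$ on $I$, $\alpha_a$ at $j_a$, $\alpha_{ab}$ at $j_{ab}$, and $0$ elsewhere.

A codeword with $x=1$ on $I$ has $y\cdot x=|I|+Q(s)>|I|-1$. Every other codeword has $y\cdot x<|I|-1$. So the ML codewords are exactly the maximizers of $Q$.

The vector $y$ is affine in $\alpha$. Any finite family of polynomials of degree at most two supported on $G$ can be brought to this form, by dropping constants and applying a common positive scaling. We may also use 0/1 variables in place of signs.

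**The complete graph.** Write $X=\sum_{a=1}^\kappa2^{a-1}z_a$ with $z_a\in\{0,1\}$, and take
$$Q_t=2tX-X^2=t^2-(X-t)^2 .$$
For $t=0,\dots,2^\kappa-1$, the unique maximizer is $X=t$.

**The squaring circuit.** For a gate $z=a\wedge b$, where $a$ and $b$ are literals, the polynomial
$$ab-2z(a+b)+3z \tag{6}$$
vanishes when the gate is correct and is at least 1 otherwise. Let $P$ be the sum of (6) over the gates, plus the sum of the variables at the added isolated vertices. Let $Z$ be the integer written on the $2\kappa$ output wires. It is an affine function of the variables. Take
$$Q_t=2tX-Z-2^{2\kappa+3}P .$$
For $0\le t<2^\kappa$ we have $|2tX-Z|\le2^{2\kappa+1}$, so every maximizer has $P=0$. Then $X$ determines all the variables, and $Z=X^2$. For integer $t$, the unique maximizer is again $X=t$.

In both cases we obtain $2^\kappa$ points in order on a line. Each has a unique ML codeword, and position $i$ alternates with the parity of $t$. Lemma 1 concludes the proof. ∎

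### B.4 Proof of Proposition 7

Let $g_1,\dots,g_n\in\mathbb F_2^r$ be the columns of the generator matrix. Fix a position $i$ and a set $S$ of $2\nu$ positions containing it.

**Many shortening sets.** Put $\lambda=52\nu^2$. By the Gilbert–Varshamov bound, there are $2^{\lambda/6}$ or more binary words of length $\lambda$ at mutual distance at least $\lambda/4=13\nu^2$. Keep $N=2^{5\nu^2}$ of them.

Outside $S$, choose $\lambda$ disjoint pairs of positions and a further set of $r-\nu-\lambda$ positions. This is possible because $\nu+\lambda\le\min(r,n-r)$. Each word selects one position from each pair. Adding the further set gives sets $I_1,\dots,I_N$ with
$$|I_a|=r-\nu,\qquad|I_a\cup I_b|\ge r-\nu+13\nu^2\quad(a\ne b).$$

**Their kernels.** Let $K_a=\{u\in\mathbb F_2^r:u\cdot g_j=0\text{ for all }j\in I_a\}$. Call $a$ *good* if $\dim K_a=\nu$. This fails only when the columns in $I_a$ are dependent, which has probability at most $2^{-\nu}$. By Markov's inequality, at least $N/2$ indices are good, except with probability $2^{1-\nu}$.

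A union bound over nonzero $u$ gives $\Pr[K_a\cap K_b\neq0]\le2^{\nu-13\nu^2}$. Hence all these intersections are trivial, except with probability $N^22^{\nu-13\nu^2}\le2^{-\nu}$.

**All patterns occur.** Condition on columns outside $S$ for which both properties hold. For each good $a$, fix an isomorphism $\iota_a:\mathbb F_2^\nu\to K_a$. The map $\pi(u)=(u\cdot g_j)_{j\in S}$ is still a uniformly random linear map.

Each $\pi\circ\iota_a$ is therefore uniform among the $2^{2\nu^2}$ linear maps $\mathbb F_2^\nu\to\mathbb F_2^S$. These maps are pairwise independent, because the $K_a$ meet pairwise in $0$.

A fixed map $\Phi$ occurs at least $2^{3\nu^2-1}$ times in expectation. By Chebyshev's inequality, it is missed with probability at most $2^{1-3\nu^2}$. So every $\Phi$ occurs, except with probability $2^{1-\nu^2}$.

Given a graph, take the map $\Phi$ that sends $z$ to the list of its coordinates, followed by the sums of the two endpoint coordinates of each edge, padded with zeros. Place $z_1$ at position $i$. This map is injective. If $\pi\circ\iota_a=\Phi$, then $I=I_a$ shows that $C$ contains the graph at position $i$.

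The three exceptional probabilities sum to at most $2^{3-\nu}$. A union bound over $i$ completes the proof. ∎

### B.5 Proof of Theorem 9

**A cover-free family.** Choose $d$ disjoint triples in $\{1,\dots,\mu\}$, and $r-d$ further elements. This is possible because $d\le r$ and $r+2d\le\mu$. Form a random $r$-set from the further elements and one uniform element of each triple. For three independent such sets,
$$\Pr[T\subseteq T'\cup T'']=(5/9)^d .$$
Sample $2\nu$ sets. The expected number of containments of one in the union of two others is at most $4\nu^3(5/9)^d\le\nu$. Take an outcome with at most $\nu$ containments and delete one set from each.

We obtain $r$-sets $T_1,\dots,T_\nu$, none of which lies in the union of two others. Since $\nu\ge3$, the sets $T_a$ and the unions $T_a\cup T_b$ with $a<b$ are all distinct.

**Shortening.** Identify positions with subsets of $\{1,\dots,\mu\}$. Let $I$ consist of all sets of size at most $r$ other than $T_1,\dots,T_\nu$.

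The polynomial with coefficients $(c_T)_{|T|\le r}$ has value $\sum_{T\subseteq U}c_T$ at position $U$. By induction on $|T|$, it vanishes on $I$ if and only if $c_T=0$ for every $T\notin\{T_1,\dots,T_\nu\}$. Its value is then $c_{T_a}$ at $T_a$, and $c_{T_a}+c_{T_b}$ at $T_a\cup T_b$.

So the code contains the complete graph at position $T_1$. The code is invariant under translations of $\mathbb F_2^\mu$, so it contains this graph at every position.

**Constant rate.** If the rate is bounded away from 0 and 1, then $r=\mu/2+\mathcal O(\sqrt\mu)$. Hence $d=\mu/4+\mathcal O(\sqrt\mu)$ and $\nu=n^{c-o(1)}$, where $c=\frac18\log\frac95>0.105$. Lemma 6 gives $L\log(w+1)\ge\nu-1\ge n^{1/10}$ for large $n$. ∎

### B.6 Proof of Corollary 10

For each instance length, take a circuit of polynomial size that checks an assignment $z$ against a 3-SAT instance $\varphi$. Both $\varphi$ and $z$ are inputs of the circuit. By the hypothesis on the family, or by Theorem 9, some code of polynomially larger length contains the graph of this circuit, with the output gate $o$ at the decoded position. Treat any additional vertices as unused bits of $z$. The positions involved depend only on the instance length.

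Given $\varphi$, let $P$ be the sum of the penalties (6), plus the number of instance wires that differ from $\varphi$. Put
$$Q=2o+\sum_{j\ge1}2^{-j}z_j-4P .$$
Assignments with $P\ge1$ have $Q<0$. Assignments with $P=0$ have distinct nonnegative values. So the maximizer is unique, and it has $o=1$ exactly when $\varphi$ is satisfiable.

The construction of Appendix B.3 turns $Q$ into a rational channel output of polynomial bit length. The network can be evaluated on it exactly in polynomial time. Using the network and the positions as advice, we obtain $\text{3-SAT}\in\mathsf{P/poly}$. ∎
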